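# Equally Short Descriptions Are Not Equally Good Filters

Claude

*Autonomous unpublished manuscript*

*Occam filters, piecewise linear approximation, bounded noise*

The piecewise linear Occam filter replaces $n$ noisy samples by a function with the fewest pieces that stays within the noise amplitude of every sample. Many functions qualify, and we show that the choice among them matters. For uniform noise and signals with $k$ pieces, $11\le k\ll n$, the greedy choice leaves an expected total absolute error of order $k$, whatever the number of samples. The worst choice leaves order $k\ln\ln(n/k)$. Allowing $m$ spare pieces, $3\le m\ll n$, adds order $m\ln(n/m)$ in the worst case. The same rates hold for bounded noise with doubling tails, when error is measured by the tail probability of the noise. For every signal and every noise distribution, we also determine the expected compressed size to within absolute constant factors. For noise with doubling tails, we give a rule that reads the amplitude off the rate-distortion plot at the cost of a constant factor in the error bound.

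## 1. Introduction

At a given loss, a compression algorithm is judged by the size of its output. We ask whether size is all that matters when the algorithm is used as a filter.

Natarajan (1994) removes noise by compressing with the allowed loss equal to the noise strength, and calls the result an Occam filter. In his first example the noise is uniform on $[-b,b]$, and the algorithm returns a piecewise linear function with the fewest pieces that passes within $b$ of every sample. Such a function is far from unique. Imagine three compression boxes. The first extends each piece as far as it can. The second returns some other function with exactly as few pieces. The third may use a few pieces more. A bound in terms of compressed size cannot separate the first two boxes, and barely separates the third. Do they filter equally well?

They do not. Suppose that the signal has $k\ge11$ pieces and that $n/k$ is large. Add up the absolute errors over all samples, in units of $2b$. The expected total, for the worst such signal, is as follows.

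| Compression algorithm | Total error |
|---|---|
| Greedy | at most $6k$ |
| Worst with the fewest pieces | of order $k\ln\ln(n/k)$ |
| Worst with $m$ spare pieces, $3\le m\ll n$ | of order $k\ln\ln(n/k)+m\ln(n/m)$ |

The reason is the following. *A spare bump can be placed wherever the noise leaves most room. A necessary bump is tied to a position, but can choose its width. The greedy algorithm leaves neither choice open.*

The first part of the paper describes the algorithms and what they achieve. The second part contains the theorems. Besides the three rates, we bound the greedy filter's error on arbitrary signals, and we determine the compressed size, which Natarajan's bounds leave as a parameter. For bounded noise with a positive density, we show that if any filter has total error bounded independently of $n$ on $k$-piece signals, $k\ge5$, then so does the greedy filter. Lastly we treat an unknown amplitude, for noise whose tails satisfy a doubling condition with a known constant.

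Bounds in terms of description length go back to Blumer et al (1987). For filters they were developed by Natarajan (1994) and more recently by Zafari et al (2025). Donoho (2002) and Weissman and Ordentlich (2005) analyze optimal compression of random sources. Our greedy algorithm is the window method of Imai and Iri (1986) and Suri (1986). The closest probabilistic result is that stable sample compression removes a logarithm from learning bounds, due to Bousquet et al (2020) and extended by Hanneke and Kontorovich (2021). Our Lemma 2 adapts their argument to fixed sample points and combines it with a description length. The subsampling idea is also found in Clarkson and Shor (1989).

For Gaussian noise, Gao et al (2020) and Shen et al (2020) find iterated logarithms in the minimax risk for monotone signals and for signals with very few pieces. From four linear pieces on, the minimax squared error is of order $k\ln(en/k)$. We borrow the observation of Shen et al that a function with three pieces is tied to the ends of its interval. Our iterated logarithm is not a minimax rate, since it separates algorithms with identical output size. For noise with sharp edges, Baraud et al (2017) give general oracle inequalities with logarithmic factors. Jirak et al (2014) adapt without such factors to Hölder smoothness and to an unknown tail exponent, with one-sided noise. We need both edges of the noise, but our bounds compete with the best placement of break points for every signal, with no logarithm.

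# Part 1: Application

## 2. Preliminaries

We observe $y_i=f_i+\nu_i$ for $i=1,\dots,n$. The signal $f$ is arbitrary, and the $\nu_i$ are independent copies of a variable $\nu$.

A *path* is a continuous piecewise linear function on $[1,n]$, with break points anywhere. We write $|g|$ for its number of pieces and $g_i$ for $g(i)$. A signal has $k$ pieces if it consists of the samples of such a path.

Given a tolerance $\epsilon\ge0$, let $y_i^\pm=y_i\pm\epsilon$. A path or sequence $g$ *fits* if $y_i^-\le g_i\le y_i^+$ for all $i$. The compressed size $K(\epsilon)$ is the least number of pieces of a fitting path. Define

$$p(v,\epsilon)=\Pr\{|\nu-v|>\epsilon\},\qquad V_\epsilon(h)=\sum_{i=1}^n p(h_i-f_i,\epsilon),\qquad A(\epsilon)=\inf_h\big(|h|+V_\epsilon(h)\big), \tag{1}$$

where the infimum is over paths. Thus $V_\epsilon(h)$ is the expected number of samples that a fixed $h$ fails to fit. The quantity $A(\epsilon)\ge1$ is not random.

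When $\nu\in[-b,b]$, let $\tau_+(\zeta)=\Pr\{\nu>b-\zeta\}$ and $\tau_-(\zeta)=\Pr\{\nu<-b+\zeta\}$. Following Natarajan, we call $\tau=\min(\tau_+,\tau_-)$ the tail estimate. The *total residual* of $g$ is

$$L(g)=\sum_{i=1}^n\tau(|g_i-f_i|)\le V_b(g). \tag{2}$$

If the noise is uniform and $g$ fits at tolerance $b$, both sides equal $\sum|g_i-f_i|/(2b)$.

The noise is *$\beta$-regular* if it lies in $[-b,b]$, has no atoms, and satisfies $\tau_\pm(2\zeta)\le\beta\tau(\zeta)$ for all $\zeta>0$. Uniform noise is 2-regular. Any atomless noise whose two tails are both of order $\zeta^\gamma$, $\gamma>0$, is regular for some $\beta$. This includes Natarajan's example with non-zero mean.

For regular noise and $0\le x\le1$, let $Q(x)$ be the least $\zeta\ge0$ with $\tau(\zeta)=x$. Then $Q(x)\le 2b$, and

$$\tau_\pm\le\beta\tau,\qquad \tau(\zeta+\zeta')\le\beta\big(\tau(\zeta)+\tau(\zeta')\big),\qquad Q(x/\beta)\le Q(x)/2. \tag{3}$$

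## 3. The Window Algorithm

The algorithm works in stages. Each stage is a system of linear conditions on an unknown line $\ell$.

> **Window Algorithm**
> **input** $y$, $\epsilon$
> **begin**
> Let $s_1=1$. Stage 1 inherits no conditions. For $j=1,2,\dots$ do the following.
>
> 1. To the inherited conditions add $y_i^-\le\ell(i)\le y_i^+$, for $i=s_j,s_j+1,\dots$ in turn.
> 2. If the system is still solvable after sample $n$, let $\ell_j$ be the solution with the least sum of squared coefficients. Set $s_{j+1}=n+1$ and leave the loop.
> 3. Otherwise let $s_{j+1}$ be the sample that makes the system unsolvable. Discard that sample's conditions, and let $\ell_j$ be the solution passing closest to that sample.
> 4. Suppose that $\ell_j$ passes above that sample. Find $a_j<c_j$ such that $\ell(a_j)\le y^+_{a_j}$ and $\ell(c_j)\ge y^-_{c_j}$ are conditions of the stage and hold with equality for $\ell_j$. Take $c_j$ as large as possible. Stage $j+1$ inherits the conditions $\ell(i)\ge y_i^-$ for $c_j\le i<s_{j+1}$. If $\ell_j$ passes below, exchange the roles of upper and lower.
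>
> Output the path that follows $\ell_1,\ell_2,\dots$, changing lines where consecutive lines cross.
> **end**

We call the output the *window path*, and $\{s_j,\dots,s_{j+1}-1\}$ the $j$th *block*. The *window filter* runs the algorithm with $\epsilon=b$. Imai and Iri impose the tolerance between the samples as well. We impose it only at the samples, as Natarajan does, and so we prove optimality afresh in Lemma 1.

## 4. Estimating the Noise Strength

Natarajan's heuristic estimates $b$ by the point of greatest second derivative on the plot of size against log tolerance. For regular noise, Theorem 1 and inequality (12) below show that

$$\mathbf E\{K(b-\zeta)\}\ \text{ is of order }\ A(b)+n\tau(\zeta),\qquad 0\le\zeta\le b.$$

So if $A(b)=o(n)$ and $\tau(\zeta)$ is of order $\zeta^\gamma$ with $\gamma>1$, the normalized plot has no corner at $b$ in the limit.

We use a different feature of the plot. While the noise dominates, each division of the size by a large constant requires a much smaller increase in tolerance than the previous division did. We stop when this pattern ends. The comparison of successive differences resembles the tail estimator of Pickands (1975).

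> **Calibration Algorithm**
> **input** $y$, and an integer $M\ge2$ with $11M\le n$
> **begin**
> Let $J$ be the largest integer with $11M^J\le n$.
> For $0\le j\le J$, let $\epsilon_j$ be the least tolerance at which $M^j$ pieces suffice.
> For $1\le j\le J$, let $d_j=\epsilon_{j-1}-\epsilon_j$.
> Set $j=J-1$. While $j\ge1$ and $d_j\le d_{j+1}/2$, decrease $j$ by one.
> Output $\epsilon^*=\epsilon_j$.
> **end**

By Theorem 5, if the noise is $\beta$-regular and $M\ge528\beta^3$, then $\epsilon^*$ serves as well as $b$, up to a constant factor in the error bound. The constants are large, and we make no claim about small $n$.

## 5. Two Examples

Natarajan's broad-band test signal has one jump, and a bounded second derivative elsewhere. A path with $k$ pieces approximates its samples with average error $O(k^{-2})$. With uniform noise, the corollary to Theorem 1 shows that the window filter uses $O(n^{1/3})$ pieces and leaves an average error of $O(n^{-2/3})$, both in expectation. The error is bounded by a multiple of the number of pieces per sample. The original bound is the square root of the number of bits per sample.

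Next let the signal have at most $k\ge5$ pieces, and consider the total squared error. If the noise is the sum of two independent uniform variables, then $\tau(\zeta)\ge c\zeta^2$ on $[0,2b]$, and the window filter has expected error $O(k)$ for all $n$. If the noise is the sum of three, then $\tau(\zeta)$ is of order $\zeta^3$. By Theorem 4, no filter then keeps its worst-case error bounded as $n$ grows.

# Part 2: Theory

## 6. Two Lemmas

The Window Algorithm can be run on any subset $S$ of the samples, by omitting the conditions at the other samples.

**Lemma 1:** The following hold for every $y$, $\epsilon$ and $S$. Let $K$ be the number of stages.

(a) The algorithm is well defined, its output fits, and no fitting path has fewer than $K$ pieces.

(b) If a fitting path has at most $K+m$ pieces, there are integers $e_j\ge0$ with $\sum e_j\le2m$ such that it has at most $2+e_j$ break points in $[s_j,s_{j+1}-1]$.

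(c) There is a set $B\subseteq S$ with $|B|\le3K$ such that the algorithm finds the same blocks and lines on every $S'$ with $B\subseteq S'\subseteq S$. If $K>k$, there is a set of at most $3k$ samples in $S$ that no path with $k$ pieces fits.

**Proof:** A sufficiently steep line satisfies the inherited conditions and the conditions at $s_j$. Hence $s_{j+1}>s_j$.

Consider a stage other than the last. Its solutions form a convex set, so they all miss sample $s_{j+1}$ on the same side. In what follows we describe the case where they pass above; the other case is symmetric.

The line $\ell_j$ minimizes $\ell(s_{j+1})$ in a bounded linear program in two variables. By duality, the objective is a non-negative combination of at most two tight conditions. For $a<c<s$, every line satisfies

$$\ell(s)=\frac{s-a}{c-a}\,\ell(c)-\frac{s-c}{c-a}\,\ell(a).$$

So the two conditions are an upper one at some $a_j$ and a lower one at some $c_j>a_j$. These two alone force $\ell\ge\ell_j$ on $[c_j,\infty)$ and make $\ell_j$ the unique minimizer. The inherited conditions are all of one type, so $c_j\ge s_j$.

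The next line satisfies $\ell_{j+1}(c_j)\ge\ell_j(c_j)$ and $\ell_{j+1}(s_{j+1})<\ell_j(s_{j+1})$. The two lines therefore cross at some $x_j\in[c_j,s_{j+1})$, and the $x_j$ increase. At samples in $[x_j,s_{j+1})$ we have $y_i^-\le\ell_{j+1}(i)\le\ell_j(i)\le y_i^+$. Hence the output fits.

Now let $g$ be any fitting path. For $j<K$ we have $g(c_j)\ge\ell_j(c_j)$ and $g(s_{j+1})<\ell_j(s_{j+1})$. Let $z_j\in[c_j,s_{j+1})$ be the last point of this interval at which $g=\ell_j$. Put $z_0=1$ and $z_K=n$.

We claim that $g$ has a break point in $(z_{j-1},z_j]$ for each $j<K$. If not, $g$ agrees with one line $\ell$ from $z_{j-1}$ to slightly beyond $z_j$. This line satisfies the conditions of stage $j$ at samples in $[z_{j-1},z_j]$. Any condition of the stage to the left of $z_{j-1}$ is inherited. The line satisfies these too, because it crosses $\ell_{j-1}$ at $z_{j-1}$ and lies on the permitted side of $\ell_{j-1}$ to the left. So $\ell$ satisfies the conditions at $a_j$ and $c_j$, and $\ell\ge\ell_j$ on $[c_j,\infty)$. This contradicts the choice of $z_j$, and proves (a).

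For (b), let $g$ have $1+m_j$ break points in $(z_{j-1},z_j]$ for $j<K$, and $m_K$ in $(z_{K-1},n]$. Then $\sum m_j\le m$. The break points in block $j$ lie in the $j$th and $(j+1)$st of these intervals. Take $e_j=m_j+m_{j+1}$, with $m_{K+1}=0$.

For (c), let $B$ contain $a_j$, $c_j$ and $s_{j+1}$ for all $j<K$. Add the samples of at most two conditions that determine the last minimizer $\ell_K$; these exist by the Kuhn–Tucker conditions and Carathéodory's theorem. Argue by induction on $j$. On $S'$, stage $j$ has a subset of its former conditions, so $\ell_j$ still satisfies those before $s_{j+1}$. The retained triple still ends the stage at $s_{j+1}$, with the same minimizer and the same largest $c_j$. The last stage also keeps its minimizer. If $K>k$, the first $k$ triples alone reproduce the first $k$ stages, and (a) shows that they require more than $k$ pieces. □

A *rule* assigns to each set $S$, as a function of $(y_i)_{i\in S}$, non-negative weights $\pi_S(h,\epsilon)$ of total at most 1. The weights are placed on countably many pairs of a sequence $h$ and a tolerance $\epsilon$. Write $\pi$ for the weights obtained from all $n$ samples. A *basis* is a set $B=B(y)$ such that $\pi_S=\pi$ whenever $S\supseteq B$.

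**Lemma 2:** Let a rule have basis $B$, and let $t\ge0$. With probability at least $1-e^{-t}$, every pair such that $h$ fits at tolerance $\epsilon$ satisfies

$$V_\epsilon(h)\le2.4\,|B|+2\ln\frac1{\pi(h,\epsilon)}+2t. \tag{4}$$

If $\pi$ always gives weight 1 to a single fitting pair, then $\mathbf E\{V_\epsilon(h)\}\le2\,\mathbf E\{|B|\}$.

**Proof:** Write $p_i=p(h_i-f_i,\epsilon)$. For a fixed set $T$ with complement $S$, let

$$Z_T=\sum_{(h,\epsilon)}\pi_S(h,\epsilon)\prod_{i\in T}e^{p_i}\,\mathbf 1\{|h_i-y_i|\le\epsilon\}.$$

Given the samples in $S$, the factors are independent with means $e^{p_i}(1-p_i)\le1$. Thus $\mathbf E\{Z_T\}\le1$.

Average over a random $T$ that contains each index independently with probability $\alpha\in(0,1)$. Keep only the sets $T$ disjoint from $B$, and only the pairs that fit all samples. Such a pair contributes

$$\pi(h,\epsilon)(1-\alpha)^{|B|}\prod_{i\notin B}(1-\alpha+\alpha e^{p_i}).$$

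By convexity each factor is at least $e^{\alpha p_i}$. Also $\sum_{i\notin B}p_i\ge V_\epsilon(h)-|B|$. Hence

$$\mathbf E\Big\{\sum_{\text{fitting pairs}}\pi(h,\epsilon)\exp\Big(\alpha V_\epsilon(h)-\big(\alpha-\ln(1-\alpha)\big)|B|\Big)\Big\}\le1.$$

Markov's inequality with $\alpha=1/2$ gives (4). For a single pair, apply Jensen's inequality, divide by $\alpha$, and let $\alpha\to0$. □

## 7. The Window Filter

**Theorem 1:** Let the signal, the noise distribution and $\epsilon\ge0$ be arbitrary, and let $g$ be the window path at tolerance $\epsilon$. Then

$$\mathbf E\{V_\epsilon(g)\}\le6\,\mathbf E\{K(\epsilon)\},\qquad A(\epsilon)/7\le\mathbf E\{K(\epsilon)\}\le3A(\epsilon). \tag{5}$$

For $t\ge0$, each of the following holds with probability at least $1-e^{-t}$:

$$V_\epsilon(g)\le8K(\epsilon)+2t,\qquad K(\epsilon)\le6A(\epsilon)+3t. \tag{6}$$

**Proof:** Apply Lemma 2 to the rule that gives weight 1 to the window path. By Lemma 1(c) it has a basis of size at most $3K(\epsilon)$. This proves both bounds on $V_\epsilon(g)$. Taking expectations in $A(\epsilon)\le K(\epsilon)+V_\epsilon(g)$ gives $A(\epsilon)\le7\,\mathbf E\{K(\epsilon)\}$.

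Fix a path $h$, and let $X$ be the number of samples that it fails to fit. A failure at sample $i$ can be repaired with break points at $i-1$, $i$ and $i+1$. So $K(\epsilon)\le|h|+3X$.

Now $X$ is a sum of independent indicators with mean $V_\epsilon(h)$. Thus $\mathbf E\{e^X\}\le e^{(e-1)V_\epsilon(h)}$, and $X\le(e-1)V_\epsilon(h)+t$ with probability at least $1-e^{-t}$. Since $3(e-1)<6$, choosing $h$ near the infimum in (1) gives the remaining bounds. □

**Corollary:** Let $\nu\in[-b,b]$, and let $g$ be the output of the window filter. If the signal has at most $k$ pieces, then $\mathbf E\{L(g)\}\le6k$. If the noise is uniform, then for every signal

$$\mathbf E\Big\{\frac1n\sum_i|g_i-f_i|\Big\}\le18\inf_h\Big(\frac{2b\,|h|}{n}+\frac1n\sum_i|h_i-f_i|\Big). \tag{7}$$

**Proof:** The signal itself fits, so $K(b)\le k$ in the first case. For uniform noise, $p(v,b)=\min(1,|v|/2b)$ and $|g_i-f_i|\le2b$. Substitute in (5). □

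**Remark 1:** With uniform noise, $A(b)$ is the value of a penalized approximation problem for the noise-free signal, in a truncated $L_1$ metric. The algorithm solves an $L_\infty$ problem. By (5), the noise converts one problem into the other.

## 8. Other Short Descriptions

In this section the noise is $\beta$-regular, the tolerance is $b$, and $K=K(b)$. Constants $C$ and $c$ are positive, depend only on $\beta$, and may change from line to line. The term $m\ln(en/m)$ is zero when $m=0$.

**Theorem 2:** Let the signal be arbitrary, let $0\le m\le n$ be an integer, and let $t\ge0$. With probability at least $1-e^{-t}$, every fitting path $g$ with at most $K+m$ pieces satisfies

$$L(g)\le C\Big(K\ln\ln\frac{16n}{K}+m\ln\frac{en}{m}+t\Big). \tag{8}$$

**Proof:** Let $\Phi$ be the sum of the first two terms in the parentheses. Let $U$ be the sequence that follows $\ell_j$ on block $j$. It fits. We shall replace $g$ by a step perturbation of $U$ that also fits, retains a fixed share of the distance from $U$, and has a short description given the blocks and lines.

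*Runs.* The break points of $g$ divide each block into *runs* of consecutive samples. A sample at a break point goes with the piece on its left. On a run $P$ the difference $g-U$ is linear. Let $\mu_P$ be its largest absolute value there.

Call block $j$ *plain* if $e_j=0$ in Lemma 1(b). A plain block has at most three runs. Select every run, except the middle one of three in a plain block when it is shorter than both of its neighbours. At most $3K$ runs are selected in plain blocks. At most $\sum4e_j\le8m$ are selected in the others.

Let $P$ be an unselected run, with neighbours $P'$ and $P''$. Each neighbour has at least two samples. The two break points that bound $P$ are within distance 1 of $P'$ and $P''$ respectively. By linear extrapolation, $\mu_P\le3\max(\mu_{P'},\mu_{P''})$. Hence

$$|P|\,\tau(\mu_P)\le\beta^2\big(|P'|\,\tau(\mu_{P'})+|P''|\,\tau(\mu_{P''})\big).$$

*Steps.* A *dyadic interval* is a set $\{a2^l+1,\dots,(a+1)2^l\}$ of samples. There are fewer than $2n$ of them. Any set of consecutive samples contains a dyadic interval of at least a quarter of its size.

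On a selected run $P$, the value $\mu_P$ is attained at an end. On the $\lceil|P|/4\rceil$ samples nearest that end, $g-U$ has constant sign and absolute value at least $\mu_P/2$. Choose among these samples a dyadic interval $D_P$ with $|D_P|\ge|P|/16$, and let

$$u_P=\big\lfloor|D_P|\,\tau(\mu_P/2)\big\rfloor,\qquad u=\sum_{P\text{ selected}}u_P.$$

Then $|P|\,\tau(\mu_P)\le16\beta(u_P+1)$, and so

$$\sum_i\tau(|g_i-U_i|)\le C(u+K+m). \tag{9}$$

Obtain $h$ from $U$ by moving a distance $Q(u_P/|D_P|)\le\mu_P/2$ towards $g$ on each $D_P$. The sequence $h$ lies between $U$ and $g$, so it fits. By (2) and (3),

$$u=\sum_i\tau(|h_i-U_i|)\le\beta\big(V_b(h)+V_b(U)\big). \tag{10}$$

*The description.* Call a dyadic interval $D$ in a block *anchored* if it lies among the $32|D|$ samples nearest one end of the block. A selected run $P$ in a plain block is separated from an end of the block by at most $|P|$ samples. So its interval $D_P$ is anchored.

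A block contains at most 64 anchored intervals of each size. By concavity of the logarithm, there are at most $\Lambda K$ anchored intervals in all, where $\Lambda=64\log_2(2n/K)$.

Define weights by the following experiment.

1. Choose each anchored interval independently with probability $1/\Lambda$.
2. Choose each dyadic interval independently with probability $m/(4n)$.
3. Give each chosen interval $D$ a random sign, and an integer $v\ge0$ with probability proportional to $e^{-v/(4\beta)}$.
4. Add the step $\pm Q(v/|D|)$ to $U$ on each $D$. Discard the outcome if some $v$ exceeds $|D|$.

This experiment depends on the data only through the blocks and lines. It therefore defines a rule with a basis of size at most $3K$.

Any prescribed set of at most $3K$ intervals arises in step 1 with probability at least $\Lambda^{-3K}e^{-2K}$. Any prescribed set of at most $8m$ intervals arises in step 2 with probability at least $(m/4n)^{8m}e^{-m}$. Thus

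$$\ln\frac1{\pi(h,b)}\le C\Phi+\frac{u}{4\beta},\qquad \ln\frac1{\pi(U,b)}\le C\Phi.$$

On the event of Lemma 2, which does not depend on $g$, we get

$$V_b(U)\le C\Phi+2t,\qquad V_b(h)\le C\Phi+\frac u{2\beta}+2t.$$

Substituting in (10) gives $u\le C(\Phi+t)+u/2$. Hence $u\le C(\Phi+t)$. Now (9) and (3) give (8). □

For the matching lower bound we need an exact count of break points. Let $\Delta_i=g_{i-1}-2g_i+g_{i+1}$ for $1<i<n$. Call a set of indices a *tile* if it is a single index, or a pair of adjacent indices at which $\Delta$ has the same strict sign.

**Lemma 3:** The least number of break points in a path through a given sequence is the least number of tiles that cover $\{i:\Delta_i\ne0\}$.

**Proof:** A change of slope by $\sigma$ at $x\in[i,i+1]$ contributes $\sigma(i+1-x)$ to $\Delta_i$ and $\sigma(x-i)$ to $\Delta_{i+1}$. Each non-zero $\Delta_i$ needs a contribution of its own sign. So the break points of a path yield a cover, with at most one tile each. Conversely, a cover can be made disjoint, and each tile is then produced by one break point. □

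**Theorem 3:**

(a) If $k\ge11$ and $n\ge Ck$, there are a signal with at most $k$ pieces and a compression algorithm that always returns a fitting path $g$ with exactly $K$ pieces, such that $\mathbf E\{L(g)\}\ge ck\ln\ln(n/k)$.

(b) If $m\ge3$ and $n\ge Cm$, there is a compression algorithm that always returns a fitting path $g$ with at most $K+m$ pieces, such that $\mathbf E\{L(g)\}\ge cm\ln(n/m)$ for the zero signal.

**Proof:** Each algorithm is designed for the signal in question. It returns the window path if that signal does not fit the input.

A *tent* at $i$, of width $W$ and height $H$, rises linearly from 0 at $i-1$ to $H$ at $i$, and falls linearly to 0 at $i+W$. It has three break points.

*The signal for (a).* Let $r=\lfloor(k-4)/7\rfloor$ and $N=\lfloor(n-5)/(11r)\rfloor$. Then $N\ge n/(2k)$, and we may assume $N$ large in terms of $\beta$. Let $\theta=Q(1/N)$ and $\delta=\theta/32$.

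The signal has $r+1$ *spikes*, which are single samples of height $10b$. At least two samples precede the first spike and follow the last. Between consecutive spikes lies a *cell*, consisting of one sample, then eight segments of $N$ samples each, then one sample. The signal equals $\theta$ on the fourth segment of each cell, and zero at all other samples apart from the spikes. It has at most $7r+4\le k$ pieces.

Call a cell *good* if the following three events occur.

(i) Segments 1 and 8 contain samples $i_1$ and $i_8$ with $y^->-\delta$. Segments 3 and 6 contain samples $i_3$ and $i_6$ with $y^+<\delta$.

(ii) Segment 4 contains a sample $i_4$ with $y^->\theta/2$, and its other samples have $y^-\le0$.

(iii) Let $\lambda=(\ln\ln N)/(8\beta)$. For some integer $W$ with $\max(2,\lambda)\le W\le N$, we have $\nu_i\ge-b+Q(\lambda/W)$ whenever $i_4<i<i_4+W$.

*A cell is good with probability at least $c$.* Since $\tau(\delta)\ge\beta^{-5}/N$, event (i) has probability at least $(1-e^{-\beta^{-5}})^4$. Event (ii) is independent of it and has probability

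$$N\tau_+(\theta/2)\big(1-\tau_+(\theta)\big)^{N-1}\ge\beta^{-1}e^{-2\beta}.$$

Condition on (i), (ii) and the position $i_4$. The noise values at the next $N$ samples remain independent. Each is less than $-b+Q(x)$ with probability at most $\beta x/(1-\beta/N)\le2\beta x$.

Let $\rho=\lceil\ln\ln N\rceil\ge8\beta\lambda$. For $1\le j\le\log_\rho N$, let $E_j$ be the event that $\nu_i\ge-b+Q(\lambda/\rho^j)$ whenever $\rho^{j-1}\le i-i_4<\rho^j$. These events are independent. Each has probability at least

$$(1-2\beta\lambda/\rho^j)^{\rho^j}\ge e^{-4\beta\lambda}=(\ln N)^{-1/2}.$$

There are at least $(\ln N)^{1/2}$ of them, so one occurs with probability at least $1-1/e$.

Take the largest $j$ for which $E_j$ occurs. This choice does not involve the samples with $0<i-i_4<\rho^{j-1}$. The probability that any of those has $\nu_i<-b+Q(\lambda/\rho^j)$ is at most $2\beta\lambda/\rho\le1/4$. So (iii) holds, with $W=\rho^j$, with conditional probability at least $\frac34(1-1/e)$.

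*A good cell needs five tiles.* Every fitting sequence $g$ is within $2b$ of the signal. At a spike $s$ it therefore has $\Delta_s<0$ and $\Delta_{s\pm1}>0$. No tile contains a spike together with another index. So the count in Lemma 3 splits into separate counts for the spikes, the cells and the two ends. The count for a cell depends only on the values of $g$ inside it.

In a good cell, $g$ exceeds $-\delta$ at $i_1$ and $i_8$, is less than $\delta$ at $i_3$ and $i_6$, and exceeds $16\delta$ at $i_4$. The ratios $(i_3-i_1)/(i_4-i_1)$ and $(i_8-i_6)/(i_8-i_4)$ are at least $1/5$. Since $16\delta/5-\delta>\delta$, the value at $i_3$ lies below the chord from $i_1$ to $i_4$. Likewise the value at $i_6$ lies below the chord from $i_4$ to $i_8$. The value at $i_4$ lies above the chord from $i_3$ to $i_6$.

Hence $\Delta$ is positive at an index strictly between $i_1$ and $i_4$, positive at an index strictly between $i_4$ and $i_8$, and negative at an index strictly between $i_3$ and $i_6$. It is also positive at the first and last samples of the cell. No two of the four positive indices are equal or adjacent. The cell needs at least five tiles.

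*Five tiles allow a large residual.* In a good cell, consider the sequence that is zero except for a tent at $i_4$ of width $W$ and height $H=Q(\lambda/W)$. For large $N$ we have $\lambda\ge\beta^2$, so (3) gives $H\ge4\theta$.

At $i_4$ we have $y^-\le\theta\le H\le2b\le y^+$. At the other samples of the cell, $y^-\le0\le y^+$. At the remaining samples under the tent, $y^+\ge H$ by (iii). So the sequence fits, and it needs at most five tiles.

The algorithm starts from the window path and substitutes this sequence in every good cell. By Lemma 3, the result lies on a path with at most $K$ pieces, and hence exactly $K$. On at least $W/2$ samples the tent is at least $H/2$, and so exceeds the signal by at least $H/4$. Each good cell thus contributes at least

$$\frac W2\,\tau(H/4)\ge\frac{\lambda}{2\beta^2}$$

to $L$. Summing over the $r$ cells proves (a).

*Proof of (b).* Here $K=1$. Take $r=\lfloor m/3\rfloor$ disjoint segments of $N=\lfloor n/r\rfloor$ samples. Let $H=Q(1/(2\beta))$ and $W=\lceil\frac12\log_2N\rceil$. Each sample has $y^+\ge H$ with probability at least $1/2$.

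Cut each segment into stretches of $W+2$ samples. For large $N$, the number of stretches exceeds $2^W$. So with probability at least $1/2$, some stretch has $y^+\ge H$ at all of its $W$ inner samples. The algorithm places a tent of width $W$ and height $H$ in one such stretch of each segment that has one, and returns zero elsewhere. The path fits and has at most $1+m$ pieces. Each tent contributes at least $(W/2)\tau(H/2)\ge W/(4\beta^2)$ to $L$. □

**Remark 2:** For a signal with at most $k\le n$ pieces we have $K\le k$, and $x\ln\ln(16n/x)$ increases on $[1,n]$. Integrating the tail in Theorem 2 and applying Theorem 3 gives the last two rows of the table in the introduction, for all regular noise. We do not determine the exact worst case for one or two spare pieces.

## 9. Arbitrary Filters

We now show that $\tau$ is the right measure of error. Let $w$ be continuous and non-decreasing, with $w(0)=0$ and $w(\zeta)>0$ for $\zeta>0$. Define

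$$R_k(w)=\sup_n\ \inf_{\text{filters}}\ \sup_f\ \mathbf E\Big\{\sum_iw(|g_i-f_i|)\Big\}.$$

Here $f$ ranges over signals with at most $k$ pieces, and $g$ is the output of the filter. The filter may be any procedure, and may know $k$ and the noise distribution.

**Theorem 4:** Let $k\ge5$. Suppose that $\nu\in[-b,b]$ has a density that is positive on $(-b,b)$. Then

$$\frac{\lfloor(k-1)/4\rfloor}{2e}\ \sup_{0<\zeta<2b}\frac{w(\zeta)(1-\tau(\zeta))}{\tau(\zeta)}\ \le\ R_k(w)\ \le\ 6k\sup_{0<\zeta\le2b}\frac{w(\zeta)}{\tau(\zeta)}, \tag{11}$$

and the window filter achieves the upper bound. In particular, $R_k(w)$ is finite if and only if $w/\tau$ is bounded on $(0,2b]$.

**Proof:** The upper bound follows from the corollary to Theorem 1, since $|g_i-f_i|\le2b$.

For the lower bound, let $R_k(w)<R<\infty$. Fix $0<\eta<\zeta<2b$ and write $\tau=\tau(\zeta)$. By symmetry assume that $\tau=\tau_+(\zeta)$. Let $r=\lfloor(k-1)/4\rfloor$ and $W=\lfloor1/\tau\rfloor$.

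Take $n=rNW$, and a filter whose worst-case error is at most $R$. Divide the samples into $r$ zones, each with $N$ slots of $W$ samples. Let the signal be $\zeta$ on one slot in each zone, chosen uniformly and independently, and zero elsewhere. It has at most $4r+1\le k$ pieces.

Fix a zone, and condition on the slots chosen in the other zones. Let $P_0$ be the distribution of the data when the signal is zero throughout this zone. Let $P_I$ be the distribution when slot $I$ is chosen. Let $F_I$ be the event that $|g_i|>\eta$ for some $i\in I$. The error bound under $P_0$ gives $\sum_IP_0(F_I)\le R/w(\eta)$.

Let $G_I$ be the event that $y_i<b$ for all $i\in I$. Then $P_I(G_I)=(1-\tau)^W$. The restriction of $P_I$ to $G_I$ has a density $Z$ with respect to $P_0$, because the noise density is positive. The distribution of $Z$ under $P_0$ depends on neither $I$ nor $N$. For any $x>0$,

$$\frac1N\sum_IP_I(G_I\cap F_I)\le\frac{xR}{Nw(\eta)}+\mathbf E_0\big\{Z\,\mathbf 1\{Z>x\}\big\}.$$

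Taking $x=\sqrt N$ shows that the left side tends to zero as $N\to\infty$.

On $G_I\setminus F_I$ the filter errs by at least $\zeta-\eta$ throughout the slot. Summing over the zones gives $R\ge rW(1-\tau)^Ww(\zeta-\eta)$. Now $W\ge1/(2\tau)$, and $(1-\tau)^{W-1}\ge(1-\tau)^{1/\tau-1}\ge1/e$. Let $\eta\to0$ to obtain (11).

The last statement follows because $w/\tau\le2w(2b)$ wherever $\tau\ge1/2$. □

**Remark 3:** For $w=\tau$, the bounds in (11) are $\lfloor(k-1)/4\rfloor/(2e)$ and $6k$. By this criterion the window filter is within an absolute constant factor of the best possible filter, for every such noise density. The only thing it knows about the noise is $b$.

## 10. Unknown Noise Strength

**Theorem 5:** Let the noise be $\beta$-regular, and let $M\ge528\beta^3$ be an integer with $11M\le n$. Let $\epsilon^*$ be the output of the Calibration Algorithm, and let $g$ be the window path at tolerance $\epsilon^*$. For every signal and every $t\ge0$, with probability at least $1-e^{-t}$,

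$$n\,\tau(|\epsilon^*-b|)+L(g)\le C\big(A(b)+t\big),$$

where $C$ depends only on $\beta$ and $M$.

**Proof:** By Lemma 3, the sequences with at most $k$ pieces form a finite union of polyhedral cones. So the least tolerances $\epsilon_j$ are attained, also on subsets of the samples.

Write $A=A(b)$ and $\delta_j=b-\epsilon_j$. Let $j^*$ be the least integer with $M^{j^*}\ge48\beta(A+t)$. If $j^*\ge J$, then $n<528\beta M^2(A+t)$, and the theorem holds because $\tau\le1$. So assume that $j^*<J$.

*The plot below $b$.* For $0\le\zeta\le b$ and every $v$,

$$\tau(\zeta)\le p(v,b-\zeta)\le\tau_+(|v|+\zeta)+\tau_-(|v|+\zeta)\le2\beta\big(p(v,b)+\tau(\zeta)\big).$$

Hence $V_{b-\zeta}(h)\ge n\tau(\zeta)$ for every $h$, and

$$\max\big(A,\ n\tau(\zeta)\big)\le A(b-\zeta)\le2\beta\big(A+n\tau(\zeta)\big). \tag{12}$$

Let $k=M^j$ with $j^*\le j\le J$. We claim that, except with probability $2e^{-k/6}$,

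$$Q\Big(\frac{k}{48\beta n}\Big)\le\delta_j\le Q\Big(\frac{11k}{n}\Big). \tag{13}$$

Let $\zeta$ be the left side. Then $\zeta\le b$, since $\tau(b)\ge1/\beta$. By (12), $A(b-\zeta)\le k/12$. The second bound in (6), with $k/6$ in place of $t$, gives $K(b-\zeta)\le k$. So $\delta_j\ge\zeta$.

Now let $\zeta$ be the right side. If $\zeta>b$ there is nothing to prove. Otherwise the first bound in (6), with $k$ in place of $t$, gives $11k=n\tau(\zeta)\le8K(b-\zeta)+2k$. So $K(b-\zeta)>k$, and $\delta_j<\zeta$.

This proves the claim. Since $k\ge48(1+t)$, the exceptional probabilities sum to less than $0.01e^{-t}$.

*The stopping point.* By (13), (3) and the choice of $M$, we have $0\le\delta_{j-1}\le\delta_j/4$ for $j^*<j\le J$. So $3\delta_j/4\le d_j\le\delta_j$ in this range, and $d_j\le d_{j+1}/3$ for $j^*<j<J$. The algorithm therefore stops at some $\hat\jmath\le j^*$.

Every step that it passes satisfies $d_j\le d_{j+1}/2$. Hence

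$$0\le\epsilon^*-\epsilon_{j^*}=\sum_{\hat\jmath<j\le j^*}d_j\le d_{j^*+1}\le\delta_{j^*+1}.$$

It follows that $|\epsilon^*-b|\le\delta_{j^*+1}$. By (13),

$$n\,\tau(|\epsilon^*-b|)\le11M^{j^*+1}\le C(A+t). \tag{14}$$

*The residual.* For each $k=M^j$, consider the rule that finds the least tolerance at which $k$ pieces fit the given samples, and returns the window path at that tolerance. We show that it has a basis of size at most $6k$.

At each tolerance below $\epsilon_j$, Lemma 1(c) gives at most $3k$ samples that no path with $k$ pieces fits. There are finitely many such sets. If $\epsilon_j>0$, one of them therefore works at tolerances arbitrarily close to $\epsilon_j$, and hence at all tolerances below it. Retaining this set preserves $\epsilon_j$. Retaining at most $3k$ further samples preserves the window path.

Apply Lemma 2 to each of these rules, with $t+k$ in place of $t$. The exceptional probabilities sum to at most $e^{-t}/(e-1)$. Outside these events,

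$$V_{\epsilon^*}(g)\le17M^{\hat\jmath}+2t\le C(A+t).$$

Finally let $\zeta=|\epsilon^*-b|$. Then $p(v,\epsilon^*)\ge\tau(\max(|v|-\zeta,0))$. By (3), $L(g)\le\beta\big(V_{\epsilon^*}(g)+n\tau(\zeta)\big)$. Together with (14), this completes the proof. □

## 11. Conclusion

The compressed size does not determine the quality of a piecewise linear Occam filter. For regular noise, the greedy algorithm leaves a bounded amount of noise per piece. An equally economical algorithm can leave an iterated logarithm per piece, and spare pieces can cost a full logarithm each. The greedy algorithm does better because its output is fixed by at most three samples per piece, and does not change when other samples are removed. The same property yields the size of the compressed signal and a provable calibration rule. A designer choosing a compression algorithm for filtering should therefore ask how it selects among descriptions, as well as how short they are.
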